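# A Decidability Dichotomy for Quantified Linear Equations with Non-Uniform Coefficients and Rational Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent algorithm for inductive satisfiability certification requires the quantified variable to have the same coefficient in all arguments of a function symbol. We determine exactly how far this restriction can be lifted for universally quantified linear equations in functions from $\mathbb Z^d$ to $\mathbb Q$ or $\mathbb R$. We assume that the $i$-th argument has the form $\alpha x_i+\beta$ with numerals $\alpha\neq0$ and $\beta$. Satisfiability is decidable if and only if the ratios of the permitted coefficients are, up to sign, powers of a single integer (of a single integer vector if $d>1$). Thus $f(x)$ can be combined with $f(2x+3)$, while $f(2x)$ cannot be combined with $f(3x)$. In the decidable case, a completion procedure always finds an induction order and propagators, and it decides Boolean combinations of quantified equations and ground linear constraints. For integer values, the undecidable half of the dichotomy remains true, and the decidable half fails for $d=2$.

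## 1 Introduction

Ratschan, Nugraha, Janota and Dančo [1] certify satisfiability of formulas $F\wedge\forall x.\,Q$ by induction: finitely many function values are given, and the others are propagated along a well-order. Their algorithm needs one quantified variable, a semantic pivot condition, and a *uniform* coefficient of the variable in the arguments of each function symbol. Their example of an excluded formula is $\forall x.\,f(2x+3)=f(x+1)$. Uniformity also excludes divide-and-conquer recurrences and equations between the nodes of a tree stored in an array.

This paper asks which coefficients can be allowed. For unrestricted $Q$, satisfiability is undecidable [5], so we study the case where the quantified parts are linear equations with numerical offsets. For rational or real function values, this case has a complete answer. More specifically, we

- show that if the coefficients of each symbol agree up to signs and powers of a common integer base, then an induction order and propagators can always be computed, for any number of variables and without a semantic side condition,
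- derive a decision procedure for Boolean combinations of such equations and ground constraints, which in particular decides whether one quantified equation follows from others,
- prove that every other finite set of coefficients makes satisfiability undecidable, even without a ground part, and also for integer values, and
- give a checkable condition under which the procedure is correct for integer values, and prove that with two variables no procedure handles all integer-valued formulas with a common base.

Our fragment is incomparable with that of [1], which has integer values, arbitrary quantifier-free $Q$, and symbolic offsets. The integer-valued case with one variable and a common base greater than one remains open.

## 2 Related Work

**Arrays and instantiation.** The decidable array fragments of Bradley et al. [3] and Habermehl et al. [4] do not allow a quantified index to be multiplied by a constant. Ge and de Moura [2] observe that offsets alone can make instantiation diverge. We take the terms *cell* and *propagator*, and the idea of certifying satisfiability along a well-order, from [1].

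**Linear recurrences.** For systems in which all coefficients of the variables are $1$, Oberst [6] uses Gröbner bases to divide the cells into free and determined ones. Our Theorem 2 extends this division to dilated arguments. There the consequences of the system are no longer closed under shifts, so they do not form a module. Our completion step feeds derived equations back into the leading part of a system, which resembles Abramov's eliminations for ordinary recurrences [11].

**Mahler equations and regular sequences.** Dilated recurrences correspond to Mahler equations. Algorithms for solving a univariate linear Mahler equation are given in [7, 8]. Equality of regular sequences is decidable [10], while the existence of a zero is not [9]. The solution spaces in these works have finite dimension. Our systems may be multivariate, overdetermined or underdetermined.

**Undecidability.** Conway's generalized Collatz maps [12] store counters in several multiplicatively independent ratios. With translations and one integer ratio, rational subset membership is decidable [13]. Our lower bound needs only one non-integer ratio, such as $3/2$. It uses two known ideas. One is Paterson's matrix encoding of Post's problem [14]. The other is that Collatz-like maps realize every finite sequence of residues [15, 16]. Our proof for integer values encodes computations by relating positions $i$ and $2i$ of a word, an idea that goes back to Elgot and Rabin [17].

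## 3 Problem Statement

The variable $x=(x_1,\dots,x_d)$ ranges over $\mathbb Z^d$. Products, quotients, powers, absolute values and comparisons of vectors are componentwise. Uninterpreted symbols denote functions $\mathbb Z^d\to\mathbb D$, where $\mathbb D$ is $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. We speak of satisfiability *over* $\mathbb D$.

A *cell* is a term $f(n)$ with $n\in\mathbb Z^d$. A *ground atom* is a linear equation or inequality in cells, with rational coefficients. A *universal equation* has the form
$$\forall x.\ \sum_i c_i\,f_i(\alpha_i x+\beta_i)=\ell(x),$$
where $c_i\in\mathbb Z$, $\alpha_i\in(\mathbb Z\setminus\{0\})^d$, $\beta_i\in\mathbb Z^d$, and $\ell$ is an integer affine function. The symbols $f_i$ need not be distinct. We call $\alpha_i$ a *coefficient* of $f_i$.

A *system* is a finite conjunction of universal equations. A *formula* is a Boolean combination of universal equations and ground atoms.

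We do not allow uninterpreted integer constants in arguments. The formula $f(0)=0\wedge\forall x.\,f(x+1)=f(x)+2x+1$ defines squaring, so such constants would express Hilbert's tenth problem.

**Definition 1 ($k$-Uniform Formula).** Let $k\in\mathbb Z_{>0}^d$. A formula is *$k$-uniform* if for every symbol $f$ there is a $\gamma_f\in\mathbb Z_{>0}^d$ such that all coefficients of $f$ have the form $\varepsilon\gamma_fk^e$ with $\varepsilon\in\{\pm1\}^d$ and $e\in\mathbb N$.

The uniformity condition of [1] implies $1$-uniformity. The equation $\forall x.\,f(2x+3)=f(x+1)$ is $2$-uniform.

**Definition 2 (Single-Base Set).** Let $K\subseteq(\mathbb Z\setminus\{0\})^d$ be finite and non-empty. Let $G(K)$ be the multiplicative group generated by the vectors $|\alpha|/|\alpha'|$ with $\alpha,\alpha'\in K$. We call $K$ *single-base* if $G(K)=\{k^n\mid n\in\mathbb Z\}$ for some $k\in\mathbb Z_{>0}^d$.

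A *$K$-formula* or *$K$-system* is one whose coefficients all belong to $K$.

**Example 1.** The sets $\{1,4,8\}$, $\{3,-6,24\}$ and $\{(1,1),(2,3)\}$ are single-base. The sets $\{2,3\}$, $\{1,2,3\}$ and $\{(1,2),(2,1)\}$ are not.

**Theorem 1 (Dichotomy).** *Let $K\subseteq(\mathbb Z\setminus\{0\})^d$ be finite and non-empty.*

1. *If $K$ is single-base, then satisfiability of $K$-formulas over $\mathbb Q$ and over $\mathbb R$ is decidable.*
2. *Otherwise, satisfiability of $K$-systems is undecidable over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$.*

If $K$ is single-base with base $k$, then every $K$-formula is $k$-uniform. Hence the first part follows from Theorem 3, which decides all $k$-uniform formulas. The second part is proved in Section 7.

## 4 Notation and Terminology

Fix $k\in\mathbb Z_{>0}^d$. A formula is *normal* if its universal equations have $\ell=0$ and use only coefficients $\varepsilon$ and $\varepsilon k$ with $\varepsilon\in\{\pm1\}^d$. The following lemma is proved in the appendix.

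**Lemma 1 (Normal Form).** *From a $k$-uniform formula one can compute a normal formula that is equisatisfiable with it over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$.*

We use the following facts about a free module of finite rank over a polynomial ring over $\mathbb Q$ [18, Ch. 3]. Fix a computable well-order on its monomials that is preserved under multiplication by monomials, and write $\operatorname{lm}$ for the leading monomial.

- Ascending chains of submodules stabilize.
- From generators of a submodule one can compute a Gröbner basis $b_1,\dots,b_n$ with leading coefficients $1$, expressed in those generators. For each nonzero $b$ in the submodule, $\operatorname{lm}b$ is a multiple of some $\operatorname{lm}b_i$. Moreover, $b=\sum\lambda_ib_i$ where no summand has a leading monomial above $\operatorname{lm}b$.
- Membership in a submodule is decidable. One can compute preimages of submodules under linear maps. One can also compute the elements of a submodule that involve only a given subset of the variables.

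## 5 Satisfiability Certificates

This section defines finite objects that describe the models of a normal system by propagation. The next section computes them.

Let $f_1,\dots,f_r$ be the function symbols, and let $V$ be the $\mathbb Q$-vector space with the cells as basis. An interpretation over $\mathbb Q$ or $\mathbb R$ is a $\mathbb Q$-linear map from $V$ to that field. Each instance of a normal equation is a vector in $V$. For a normal system $\Sigma$, let $U(\Sigma)$ be the span of all its instances. The models of $\Sigma$ are the interpretations that vanish on $U(\Sigma)$.

We identify $V$ with $\mathbb Q[z_1^{\pm1},\dots,z_d^{\pm1}]^r$, where the cell $f_j(n)$ is $z^ne_j$. Put
$$t_i=z_i+z_i^{-1},\qquad P=\mathbb Q[t_1,\dots,t_d],\qquad S=\mathbb Q[t_i\mid k_i=1].$$
The elements of $P$ are invariant under all substitutions $z\mapsto z^\varepsilon$, which lets us handle negative coefficients. Let $\sigma$ be the substitution $z\mapsto z^k$. Then $\sigma(t_i)=z_i^{k_i}+z_i^{-k_i}$ is a monic polynomial of degree $k_i$ in $t_i$. So $\sigma$ maps $P$ to $P$ and fixes $S$.

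**The order.** The *monomials* of $V$ are the vectors $t^\mu z^\eta e_j$ with $\mu\in\mathbb N^d$ and $\eta\in\{0,1\}^d$. The *degree* of such a monomial is $\sum_{i:\,k_i\ge2}\mu_i$. We order monomials lexicographically by $(\text{degree},\mu,\eta,j)$. This is a well-order, which we denote by $\prec$.

Associate with $t^\mu z^\eta e_j$ the cell $f_j(n)$, where $n_i=-\mu_i$ if $\eta_i=0$ and $n_i=\mu_i+1$ if $\eta_i=1$. This bijection transfers $\prec$ to the cells. For one unary symbol, it orders the arguments as $0,1,-1,2,-2,\dots$

By the binomial theorem, a monomial equals its associated cell plus a combination of cells with indices $\mu'\le\mu$, $\mu'\ne\mu$. These cells are smaller. By well-founded induction, the monomials therefore form a basis of $V$, and $V$ is a free $P$-module with basis $z^\eta e_j$. The leading monomial of a vector corresponds to its largest cell and has the same coefficient, so we identify the two.

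The degree of a vector is the largest degree of its monomials, and $\deg0=-\infty$. We use the same degree on $P$. The space $V_m$ of vectors of degree at most $m$ is a free $S$-module of finite rank.

**The two scales.** Let $V^\sigma$ be $V$ with the $P$-action $\lambda*v=\sigma(\lambda)v$. For $\nu\in\mathbb N^d$ and $0\le\rho<k$,
$$\operatorname{lm}\bigl(\sigma(t^\nu)\,t^\rho z^\eta e_j\bigr)=t^{k\nu+\rho}z^\eta e_j ,$$
with leading coefficient $1$. Each monomial occurs exactly once on the right. Hence $V^\sigma$ is free with the finite basis $t^\rho z^\eta e_j$, and $\prec$ induces a monomial order on it. Since the polynomials $\sigma(t^\nu)$ have the distinct leading monomials $t^{k\nu}$, we also have
$$\deg\sigma(\lambda)\ge2\deg\lambda\qquad(\lambda\in P).\tag{1}$$

Consider a normal equation with terms $c_if_{j_i}(\alpha_ix+\beta_i)$. For a Laurent polynomial $\lambda$, let $a(\lambda)$ be the sum of $c_i\lambda(z^{\alpha_i})z^{\beta_i}e_{j_i}$ over the terms with $\alpha_i\in\{\pm1\}^d$. Let $b(\lambda)$ be the same sum over the other terms. The instance at $x=n$ is then $a(z^n)+b(z^n)$.

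The map $\lambda\mapsto(a(\lambda),b(\lambda))$ into $V\oplus V^\sigma$ is $P$-linear. Its image is therefore generated by the images of the $2^d$ elements $z^\eta$. Let $N(\Sigma)$ be the sum of these images over all equations of $\Sigma$.

**Definition 3 (Complete Module).** For a $P$-submodule $N\subseteq V\oplus V^\sigma$, put
$$U(N)=\{a+b\mid(a,b)\in N\},\qquad N_0=\{a\mid(a,0)\in N\}.$$
We call $N$ *complete* if $(0,a)\in N$ for every $a\in N_0$.

By construction, $U(N(\Sigma))=U(\Sigma)$. Intuitively, $N_0$ contains the consequences in which all dilated terms have cancelled. They hold under every shift, so they constrain the dilated terms too. A complete module records this fact.

**Example 2.** Let $d=1$ and $k=2$, and consider the universal equations
$$f(2x)=g(x),\quad f(2x+2)=g(x),\quad g(2x)=h(x),\quad g(2x+1)=-h(x).$$
The first two give the pair $(g(0)-g(1),\,0)$. A complete module must then contain $(0,\,g(0)-g(1))$. Together with the last two equations, this gives $(2h(0),\,0)$, which must in turn be copied to the second component.

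**The propagators.** Let $N$ be complete and given by generators. We compute the following data.

- A Gröbner basis $b_1,\dots,b_n$ of the projection of $N$ to $V^\sigma$, and vectors $a_i$ with $(a_i,b_i)\in N$.
- An integer $C\ge0$ with $\deg a_i\le C$ for all $i$.
- A Gröbner basis $u_1,\dots,u_l$ of the $S$-module
$$U_{\rm low}=\{a+b\mid(a,b)\in N,\ a,b\in V_{2C}\}\subseteq V_{2C}.$$

To obtain generators of $U_{\rm low}$, take an $S$-basis $w_1,\dots,w_m$ of $V_{2C}\times V_{2C}$. Compute $\{\lambda\in P^m\mid\sum\lambda_iw_i\in N\}$, intersect it with $S^m$, and add the two components of each resulting pair $\sum\lambda_iw_i$.

**Definition 4 (Rules).** The *rules* of $N$ are the vectors

- $t^\nu a_i+\sigma(t^\nu)b_i$, where $\deg(\sigma(t^\nu)b_i)>2C$, and
- $t^\nu u_j$, where $t^\nu\in S$.

A cell is *propagated* if it is the largest cell of a rule, and *free* otherwise. We write $X(N)$ for the set of propagated cells.

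All rules belong to $U(N)$. For a rule of the first kind, put $D=\deg(\sigma(t^\nu)b_i)$. By (1), $\deg(t^\nu a_i)\le D/2+C<D$. So its leading monomial is $t^{k\nu}\operatorname{lm}b_i$. A rule of the second kind has leading monomial $t^\nu\operatorname{lm}u_j$.

It follows that $X(N)$ is effectively definable in Presburger arithmetic. For each propagated cell we can compute a rule in which it is largest, and we fix one such choice. That rule has leading coefficient $1$, so it expresses the cell by smaller ones. It is the propagator of the cell.

**Theorem 2 (Propagation).** *Let $N$ be complete. Then $X(N)$ is the set of largest cells of nonzero vectors of $U(N)$. Every assignment of rational or real values to the free cells extends uniquely to an interpretation that vanishes on $U(N)$. The extension is obtained by applying the rules.*

*Proof.* Let $0\ne u\in U(N)$. Among all $(a,b)\in N$ with $a+b=u$, choose one with $\deg a$ minimal. We first show that
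$$\deg a\le C+\tfrac12\deg b.\tag{2}$$

Write $b=\sum\sigma(\lambda_i)b_i$, with no summand of degree above $\deg b$. By (1), $\deg\lambda_i\le\frac12\deg b$. Put $a'=\sum\lambda_ia_i$. Then $(a',b)\in N$ and $\deg a'\le C+\frac12\deg b$.

Subtraction gives $(a-a',0)\in N$. By completeness, $(0,a-a')\in N$, and hence $(a',\,b+a-a')\in N$. The components of this pair also sum to $u$. Minimality gives $\deg a\le\deg a'$, which proves (2).

If $\deg a\ge\deg u$, then $\deg b\le\deg a$, and (2) yields $\deg a\le2C$. So we always have $\deg a<\deg u$ or $\deg a\le2C$. We distinguish two cases.

- If $\deg u>2C$, then $\deg a<\deg u$. Hence $\operatorname{lm}u=\operatorname{lm}b=t^{k\nu}\operatorname{lm}b_i$ for some $\nu$ and $i$. This is the leading monomial of a rule of the first kind.
- If $\deg u\le2C$, then $a,b\in V_{2C}$, so $u\in U_{\rm low}$. Hence $\operatorname{lm}u$ is the leading monomial of a rule of the second kind.

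This proves the first claim. The chosen rules have distinct largest cells, and the largest cell of any nonzero vector of $U(N)$ can be cancelled by one of them. By well-foundedness, they form a basis of $U(N)$. For the same reason, they form a basis of $V$ together with the free cells. The remaining claims follow. ∎

Thus every $v\in V$ is congruent modulo $U(N)$ to a unique combination $\operatorname{nf}(v)$ of free cells. To compute it, repeatedly eliminate the largest propagated cell of $v$ by its rule. That cell decreases at each step, so the computation terminates.

**Definition 5 (Propagation Certificate).** Let $F$ be ground and $\Sigma$ a normal system. A *propagation certificate* for $F\wedge\Sigma$ consists of

- generators of a complete module $N\supseteq N(\Sigma)$, and
- rational values for finitely many free cells of $N$,

such that $F$ holds when all other free cells are set to $0$ and the rules are applied.

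These conditions can be checked algorithmically. Since $U(\Sigma)\subseteq U(N)$, Theorem 2 shows that a certificate defines a computable model. The induction here has one step per cell, whereas in [1] it has one step per instance. A step may use a linear combination of several instances.

## 6 Algorithm

We first construct a complete module without changing the set of models.

**Algorithm 1 (Completion).** The input is a normal system $\Sigma$.

1. Set $N\gets N(\Sigma)$.
2. Compute generators $v_1,\dots,v_m$ of the $P$-module $N_0$.
3. If all pairs $(0,t^\rho v_i)$ with $0\le\rho<k$ belong to $N$, return $N$.
4. Add these pairs to the generators of $N$ and go to step 2.

**Lemma 2.** *Algorithm 1 terminates and returns a complete module $N\supseteq N(\Sigma)$ with $U(N)=U(\Sigma)$.*

*Proof.* Since $P=\sum_\rho\sigma(P)t^\rho$, the pairs in step 3 generate the submodule $\{0\}\times N_0$. So a returned module is complete. Step 4 changes $U(N)$ to $U(N)+N_0$, which equals $U(N)$. It also strictly enlarges $N$ inside the Noetherian module $V\oplus V^\sigma$, so it is executed only finitely often. ∎

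Write $X(\Sigma)$ for the resulting set of propagated cells. By comparing such sets, we can also handle negated universal equations.

**Algorithm 2 (Satisfiability Check).** The input is a vector $k$ and a $k$-uniform formula. Apply Lemma 1 and convert the result to disjunctive normal form. Each disjunct has the form
$$F\wedge\Sigma\wedge\neg E_1\wedge\dots\wedge\neg E_m,$$
where $F$ is ground, $\Sigma$ is a system, and the $E_i$ are universal equations. Process it as follows.

1. Apply Algorithm 1 to $\Sigma$ and to each $\Sigma\wedge E_i$.
2. For each $i$, decide whether the Presburger set $Y_i=X(\Sigma\wedge E_i)\setminus X(\Sigma)$ is finite.
3. If $Y_i$ is finite, conjoin $\bigvee_{y\in Y_i}w_y\ne0$ to $F$, where $w_y$ is the rule of $\Sigma\wedge E_i$ for the cell $y$. If $Y_i$ is infinite, add nothing.
4. Replace each cell in $F$ by its normal form with respect to $\Sigma$. Test the resulting quantifier-free formula for satisfiability, treating the free cells as variables.

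Return SAT if the test succeeds for some disjunct, and UNSAT otherwise.

**Theorem 3 (Decision Procedure).** *Algorithm 2 decides satisfiability of $k$-uniform formulas over $\mathbb Q$ and over $\mathbb R$.*

*Proof.* All steps terminate. Fix a disjunct, and put $U=U(\Sigma)$ and $U_i=U(\Sigma\wedge E_i)$.

The chosen rules of $\Sigma$, together with the $w_y$ for $y\in Y_i$, belong to $U_i$. Each cell of $X(\Sigma\wedge E_i)$ is the largest cell of exactly one of them. As in the proof of Theorem 2, they form a basis of $U_i$. Hence the $w_y$ form a basis of $U_i/U$, and a model of $\Sigma$ satisfies $E_i$ if and only if it vanishes on all $w_y$.

For finite $Y_i$, the constraint added in step 3 is therefore equivalent to $\neg E_i$ in models of $\Sigma$. Such models also give each cell the same value as its normal form. So if the disjunct is satisfiable, the test succeeds.

Conversely, suppose that the test succeeds. Let $W$ be the finite set of free cells in the normal forms used in step 4, and fix satisfying values on $W$. If $Y_i$ is infinite, then $\operatorname{nf}(U_i)\cong U_i/U$ has infinite dimension. It therefore contains a vector $v_i$ that involves a free cell outside $W$. Note that $v_i\in U_i$.

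The value of each $v_i$ is a non-constant affine function of finitely many values outside $W$. The product of these functions is a nonzero polynomial, so we can choose integer values outside $W$ at which it does not vanish. By Theorem 2, the assignment extends to a model of $\Sigma$. This model satisfies the enlarged $F$, and it violates every $E_i$ with $Y_i$ infinite. So it satisfies the disjunct. ∎

**Example 3.** Let $\Sigma$ consist of $\forall x.\,f(2x)=2f(x)$ and $\forall x.\,f(2x+1)=f(x)+f(x+1)$. Its free cells are $f(1)$ and $f(-1)$. Let $E$ be $\forall x.\,f(x+1)+f(x-1)=2f(x)$. Adding $E$ makes $f(-1)$ propagated and leaves $f(1)$ free. Step 3 thus finds that, given $\Sigma$, the equation $E$ is equivalent to $f(-1)+f(1)=0$.

**Corollary 1 (Completeness of Certificates).** *Let $F$ be ground and $\Sigma$ a normal system. If $F\wedge\Sigma$ is satisfiable over $\mathbb Q$, it has a propagation certificate. Otherwise, $F$ together with finitely many instances of $\Sigma$ is unsatisfiable over $\mathbb Q$.*

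*Proof.* In the first case, take the output of Algorithm 1 and a solution found in step 4. In the second case, note that $y-\operatorname{nf}(y)$ is a finite combination of instances for each cell $y$ of $F$. These instances and $F$ imply the unsatisfiable formula of step 4. ∎

## 7 Undecidability

We now prove the second part of Theorem 1. Assume that $K$ is not single-base.

**Lemma 3.** *There is a $g\in G(K)$ such that neither $g$ nor $g^{-1}$ is an integer vector.*

*Proof.* Suppose not. The group is non-trivial, so it contains integer vectors other than the identity. Let $k$ be one whose product of entries is minimal, and let $g$ be any such vector.

One of $g/k$ and $k/g$ is integral. If $k/g$ is integral, it is the identity by minimality. So $g/k$ is integral in both cases. By induction on the product of entries, $g$ is a power of $k$. Hence $k$ generates $G(K)$, a contradiction. ∎

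The next lemma, proved in the appendix, lets us use the ratio $g^2$ directly.

**Lemma 4 (Simulation).** *Given $g\in G(K)$, one can compute $p,q\in\mathbb Z_{>0}^d$ with $p/q=g^2$ and the following property. Every $\{p,q\}$-system with constant right-hand sides can be effectively translated into a $K$-system that is equisatisfiable with it over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$.*

Let $L\ge2$, take $g$ from Lemma 3, and apply Lemma 4 to $g^L$. Write $p=\gamma\bar p$ and $q=\gamma\bar q$, where $\gamma$ is the componentwise greatest common divisor. By the choice of $g$, both $\bar p$ and $\bar q$ have an entry that is at least $L$.

Define a graph on $\mathbb Z^d$ with the labelled edges
$$qx+a\gamma\ \xrightarrow{\ a\ }\ px+a\gamma\qquad(x\in\mathbb Z^d,\ a\in\{0,\dots,L-1\}).$$
A linear condition imposed on all edges with a given label is a universal equation with coefficients $p$ and $q$.

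**Lemma 5 (Disjoint Paths).** *Every vertex has at most one outgoing and at most one incoming edge. Every finite word over $\{0,\dots,L-1\}$ labels a walk.*

*Proof.* If $qx+a\gamma=qx'+a'\gamma$, then every entry of $\bar q$ divides $a-a'$. Hence $a=a'$ and $x=x'$. The argument for incoming edges uses $\bar p$.

A walk labelled $a_1\cdots a_m$ is given by a solution of
$$\bar p\,n_i+a_i=\bar q\,n_{i+1}+a_{i+1}\qquad(1\le i<m)$$
in each coordinate. So we may assume that $\bar p$ and $\bar q$ are coprime integers, and we use induction on $m$. For any $j\in\mathbb Z$, adding $j\,\bar p^{\,i-1}\bar q^{\,m-i}$ to each $n_i$ turns a solution into another one. By coprimality, some $j$ makes $\bar p\,n_m+a_m-a_{m+1}$ divisible by $\bar q$. This gives $n_{m+1}$. ∎

The graph therefore gives every word its own cells, on which a separate computation can run. This is impossible with an integer ratio, where one of $\bar p,\bar q$ has all entries equal to $1$.

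*Proof of Theorem 1, part 2.* We reduce from the modified Post correspondence problem, which is undecidable [19]. Given pairs $(v_0,v_0'),\dots,(v_n,v_n')$ of words over $\{1,2\}$, it asks whether
$$v_0v_{i_1}\cdots v_{i_m}=v_0'v_{i_1}'\cdots v_{i_m}'$$
for some $m\ge0$ and $i_1,\dots,i_m\in\{1,\dots,n\}$.

Let $[v]$ be the value of $v$ in base $3$. This map is injective because the digit $0$ does not occur. Let $M$ be the largest of the numbers $3^{|v_i|}$ and $3^{|v_i'|}$, and take $L=n+2$. We use five symbols $s,f,f',h,h'$ and impose the following conditions on each edge $\xi\to\zeta$.

- For label $0$:
$$f(\zeta)=[v_0]\,s(\zeta),\qquad f'(\zeta)=[v_0']\,s(\zeta),\qquad h(\zeta)=1.$$
- For a label $i\in\{1,\dots,n\}$:
$$s(\zeta)=s(\xi),\qquad h(\zeta)=Mh(\xi),\qquad h'(\zeta)=Mh'(\xi),$$
$$f(\zeta)=3^{|v_i|}f(\xi)+[v_i]\,s(\xi),\qquad f'(\zeta)=3^{|v_i'|}f'(\xi)+[v_i']\,s(\xi).$$
- For label $n+1$:
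$$f(\xi)-f'(\xi)+3Mh'(\xi)=Mh(\xi).$$

Over $\mathbb Q$ and $\mathbb R$, we replace $h'$ by $0$ throughout.

Consider a walk labelled $0,i_1,\dots,i_m,n+1$. Let $s_0$ and $h_0'$ be the values of $s$ and $h'$ at the end of its first edge. Given the conditions on the earlier edges, the condition on the last edge reads
$$\Delta\,s_0+3M^{m+1}h_0'=M^{m+1},\qquad \Delta=[v_0v_{i_1}\cdots v_{i_m}]-[v_0'v_{i_1}'\cdots v_{i_m}'].\tag{3}$$

Equation (3) is solvable if and only if $\Delta\ne0$. Over the two fields this is clear, since $h_0'=0$. Over $\mathbb Z$, the case $\Delta=0$ would require $3h_0'=1$. If $\Delta\ne0$, then $\gcd(\Delta,3M^{m+1})$ is a power of $3$ that is at most $|\Delta|<M^{m+1}$, so it divides $M^{m+1}$.

Suppose that the Post instance has a solution. By Lemma 5, some walk carries it, and the system is unsatisfiable.

Suppose that it has no solution. Delete the edges labelled $0$ and $n+1$, and consider the connected components of the remaining graph. By Lemma 5, a vertex entered by an edge labelled $0$ is the first vertex of its component, and that component is a finite or infinite path. Likewise, a vertex left by an edge labelled $n+1$ is the last vertex of its component.

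Every condition concerns only one component, so we can assign values to each component separately.

- If no edge labelled $0$ enters the component, set all values to $0$.
- Otherwise, choose $s_0$ and $h_0'$ and compute the values along the path. If an edge labelled $n+1$ leaves the path, choose $s_0$ and $h_0'$ to solve (3).

This gives a model. So the system is satisfiable if and only if the Post instance has no solution. Lemma 4 translates it into a $K$-system. ∎

The dichotomy also classifies a problem about Mahler systems.

**Corollary 2.** *Fix integers $1\le p<q$. Given rectangular matrices $A,B$ and a vector $c$ over $\mathbb Q[z^{\pm1}]$, consider the question whether*
$$A(z)\lambda(z^p)+B(z)\lambda(z^q)=c(z)$$
*has a solution vector $\lambda$ over $\mathbb Q[z^{\pm1}]$. This problem is decidable if and only if $p$ divides $q$.*

*Proof.* The sets of possible left-hand sides are exactly the spans $U$ of the instances of homogeneous $\{p,q\}$-systems $\Sigma$, with one equation per column. Read $c$ as a combination of cells. Then $c\in U$ if and only if $\Sigma\wedge c\ne0$ is unsatisfiable over $\mathbb Q$. If $p\mid q$, this is decidable by Theorem 1.

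Otherwise, take the $\{p,q\}$-systems of the preceding proof. Add a symbol $o$ with the equations $o(px+\rho+1)=o(px+\rho)$ for $0\le\rho<p$, and multiply each constant right-hand side by $o(px)$. The result is homogeneous. By scaling, the original system is satisfiable over $\mathbb Q$ if and only if $o(0)\notin U$. ∎

## 8 Integer Values

Over $\mathbb Z$, the only obstacle in Section 6 is that rules may have denominators. Whether they do can be checked on finitely many vectors.

**Corollary 3.** *Suppose that for the system $\Sigma$ of each disjunct in Algorithm 2, the computed vectors $a_i,b_i,u_j$ are integer combinations of cells. Then Algorithm 2, with the test in step 4 performed over $\mathbb Z$, decides satisfiability of the input over $\mathbb Z$.*

*Proof.* All rules of $\Sigma$ have integer coefficients and leading coefficient $1$. So integer values on the free cells propagate to integer values, and the proof of Theorem 3 applies unchanged. ∎

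Some additional hypothesis is necessary, at least with two variables.

**Theorem 4.** *Let $\kappa\ge2$ be an integer, and let $K$ be the single-base set $\{(1,1),(\kappa,\kappa^2)\}$. From a Turing machine one can compute a $K$-system $\Sigma$ and a ground equation $F$ such that $F\wedge\Sigma$ is satisfiable over $\mathbb Z$ if and only if the machine halts on the empty tape.*

In particular, unsatisfiability of these formulas over $\mathbb Z$ is not recursively enumerable, although it is decidable over $\mathbb Q$. The proof is in the appendix. It constructs a formula with exactly one model over the $2$-adic integers, and this model is integer-valued exactly when the machine halts.

## 9 Conclusion

For quantified linear equations with coordinatewise arguments, numerical offsets, and rational or real values, uniformity can be weakened to uniformity up to signs and powers of one integer base. No other finite set of coefficients has a decidable satisfiability problem. In the decidable case, completion supplies the propagators, so no pivot condition is needed.

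The termination proof uses an ascending chain, and we give no complexity bound. We also leave open satisfiability over $\mathbb Z$ for $d=1$ and a single base $k\ge2$. That problem involves number theory. If a formula determines an integer-valued $f$, then adding $\forall x.\,g(x)=f(x)+2g(x+1)$ asks whether the $2$-adic number $\sum_{n\ge0}f(n)2^n$ is an integer.

## A Appendix

### Proof of Lemma 1

We apply three steps. Each one either renames the cells bijectively or adds uniquely defined symbols. All definitions are conjoined at the top level of the formula.

1. Replace $f$ by symbols $f_\rho$ for $0\le\rho<\gamma_f$, where $f_\rho(x)$ stands for $f(\gamma_fx+\rho)$. If $\beta=\gamma_f\beta'+\rho$, the term $f(\varepsilon\gamma_fk^ex+\beta)$ becomes $f_\rho(\varepsilon k^ex+\beta')$. Rename cells in the same way.
2. While there is a term $f(\varepsilon k^ex+\beta)$ with $e\ge2$, add a fresh symbol $g$ defined by $\forall x.\,g(x)=f(kx+\beta)$. Replace the term by $g(\varepsilon k^{e-1}x)$.
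3. Let $\iota_1,\dots,\iota_d$ be the unit vectors of $\mathbb Z^d$. Add symbols $o,g_1,\dots,g_d$ with $o(0)=1$, $g_i(0)=0$, and
$$\forall x.\ o(x+\iota_j)=o(x),\qquad\forall x.\ g_i(x+\iota_j)=g_i(x)+\delta_{ij}\,o(x)$$
for all $i,j$. These force $o(x)=1$ and $g_i(x)=x_i$. Use them to express each right-hand side $\ell(x)$, and move it to the left. ∎

### Proof of Lemma 4

Write $g$ as a non-empty product of quotients $|\alpha|/|\alpha'|$, and repeat each factor twice. This gives $g^2=\prod_{i=1}^m\alpha_i/\alpha_i'$ with $\alpha_i,\alpha_i'\in K$.

Consider the equations $\alpha_in_i=\alpha_{i+1}'n_{i+1}$ for $1\le i<m$, with unknowns $n_i\in\mathbb Z^d$. In each coordinate, their solutions form a group of rank one. So the solutions are exactly $n_i=w_ix$ for $x\in\mathbb Z^d$, where the $w_i$ are computable integer vectors with nonzero entries. Choose signs so that $q=\alpha_1'w_1$ is positive, and put $p=\alpha_mw_m$. Then $p/q=g^2$.

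To translate an equation
$$\forall x.\ \sum_jc_jf_j(px+\beta_j)+\sum_jc_j'f_j'(qx+\beta_j')=c,$$
introduce fresh symbols $h_0,\dots,h_m$. Require, for all $y\in\mathbb Z^d$,
$$h_m(y)=\sum_jc_jf_j(y+\beta_j),\qquad h_0(y)=c-\sum_jc_j'f_j'(y+\beta_j').$$
These definitions become a $K$-system if we fix $\alpha\in K$ and substitute $y=\alpha x+\rho$ for each $0\le\rho<|\alpha|$. Finally, add
$$\forall x.\ h_i(\alpha_ix)=h_{i-1}(\alpha_i'x)\qquad(1\le i\le m).\tag{4}$$

View the instances of (4) as edges between cells. A cell of $h_i$ has at most one edge to a cell of $h_{i-1}$ and at most one to a cell of $h_{i+1}$. So the edges form disjoint paths. The paths that meet both $h_0$ and $h_m$ are exactly those joining $h_0(qx)$ to $h_m(px)$ for $x\in\mathbb Z^d$.

Hence $h_1,\dots,h_{m-1}$ can be chosen to satisfy (4) if and only if $h_m(px)=h_0(qx)$ for all $x$. This is the original equation. ∎

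### Proof of Theorem 4

**A transducer that reads its own output.** We may assume that the machine is deterministic and never leaves its one-way infinite tape. Write its configuration after $j$ steps as a word $\Gamma_j$ of length $j+1$, with the scanned letter tagged by the state. Each letter of $\Gamma_{j+1}$ is determined by the three letters of $\Gamma_j$ around that position, padded with blanks.

We build a deterministic finite transducer that reads one letter and writes two in each step. It uses a padding letter $\#$ and two end markers $\diamond$ and $\bullet$. Started in its reset state on $\Gamma_j\diamond\bullet$, with padding inserted anywhere, it remembers the last two configuration letters and acts as follows.

- On $\#$, it writes $\#\#$ and keeps its state.
- On the first letter of $\Gamma_j$, it writes $\#\#$.
- On the $i$-th letter, $i\ge2$, it writes the $(i-1)$-st letter of $\Gamma_{j+1}$, followed by $\#$.
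- On $\diamond$, it writes the last two letters of $\Gamma_{j+1}$.
- On $\bullet$, it writes $\diamond\bullet$ and resets.

As an exception, it has no transition on a letter tagged with the halting state.

Add three letters $A_0,A_1,A_2$ and an initial state $\tau_0$. The only transition from $\tau_0$ reads $A_0$, writes $A_0A_1$ and enters the reset state. In the reset state, $A_1$ produces $A_2\bullet$ and $A_2$ produces $\Gamma_0\#$, without a change of state.

Put $w_0=A_0$, and let $w_{2i}w_{2i+1}$ be the output of step $i$, which reads $w_i$. The word $w$ begins with $A_0A_1A_2\bullet\Gamma_0\#\diamond\bullet$. By induction, whenever $\Gamma_j$ exists, the positions from $2^{j+2}$ to $2^{j+3}-1$ spell $\Gamma_j\diamond\bullet$ up to padding. So this run is finite if and only if the machine halts.

**The formula.** Choose a power $B\ge4$ of $\kappa$ that exceeds the number of letters. Identify the letters with nonzero digits in base $B$, and an output $b'b''$ with the number $b'+Bb''$. Put $\theta=(B,B^2)$.

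We use symbols $\delta,f,u$ and one symbol $h_\tau$ for each state $\tau$. The ground equation is $\delta(0,0)=1$. The universal equations are
$$\delta(\theta x)=\delta(x),\qquad\delta(\theta x+\rho)=0\quad(0\le\rho<\theta,\ \rho\ne0),$$
$$f(x)=\delta(x)+2f(x-(1,1)),$$
$$h_\tau(x)=\chi_\tau f(x)+2\sum h_{\tau'}(\theta x+(a,b)),$$
$$u(x)=\sum_\tau h_\tau(x)+2u(x+(1,0)).$$
Here $\chi_\tau$ is $1$ for $\tau=\tau_0$ and $0$ otherwise. The sum in the third line runs over the transitions from a state $\tau'$ to $\tau$, with input $a$ and output $b$. Step 2 in the proof of Lemma 1 turns these equations into a $K$-system.

**The $2$-adic model.** Allow values in the ring of $2$-adic integers, which contains $\mathbb Z$. Every nonzero point has the form $\theta^e(\theta y+\rho)$ with $0\le\rho<\theta$ and $\rho\ne0$. So the ground equation and the first line force $\delta$ to be the indicator function of the origin.

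There is at most one model. Indeed, the difference of two solutions for $f$ is divisible by every power of $2$, and hence is zero. The same argument then applies to the family $(h_\tau)$, and then to $u$.

Call $(n,j)\in\mathbb N^2$ *valid* if there is a run of $j$ steps from $\tau_0$ whose step $i$ reads digit $i$ of $n$ in base $B$ and writes digit $i$ of $n$ in base $B^2$. Steps and digits are numbered from $0$, starting with the least significant digit. By induction on $j$, the pair is valid if and only if the run on $w$ has at least $j$ steps and the lowest $2j$ base-$B$ digits of $n$ are $w_0,\dots,w_{2j-1}$.

The unique model is the following.

- We have $f(n,n)=2^n$ for $n\ge0$, and $f$ is zero elsewhere.
- The value $h_\tau(x)$ is the sum of $2^{n+j}$ over all valid $(n,j)$ whose run ends in $\tau$ and for which $x=(\lfloor n/B^j\rfloor,\lfloor n/B^{2j}\rfloor)$.
- We have $u(x)=\sum_{i\ge0}2^i\sum_\tau h_\tau(x+(i,0))$.

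These series converge $2$-adically. The equation for $h_\tau$ follows by separating the case $j=0$ and otherwise splitting off the last transition. The other equations are immediate. The formula is satisfiable over $\mathbb Z$ if and only if this model is integer-valued.

**If the machine halts,** there is a $J$ such that all valid pairs have $j\le J$. For fixed $x_2$, only pairs with $n<B^{2J}(x_2+1)$ contribute to the values $h_\tau(\,\cdot\,,x_2)$. So all the series are finite sums, and the model is integer-valued.

**If the machine does not halt,** then for each $j$ there is exactly one valid pair $(n_j,j)$ with $n_j<B^{2j}$, namely $n_j=\sum_{i<2j}w_iB^i$. Hence
$$u(0,0)=\sum_{j\ge0}2^{m_j},\qquad m_j=n_j+j+\lfloor n_j/B^j\rfloor.$$
We have $m_0=0$. Since all letters are nonzero digits, $B^{2j-1}\le m_j<3B^{2j}$ for $j\ge1$. As $B\ge4$, the exponents increase strictly, with unbounded gaps. So the binary expansion of $u(0,0)$ contains infinitely many zeros and infinitely many ones. The $2$-adic expansion of an integer is eventually constant, and therefore $u(0,0)\notin\mathbb Z$. ∎
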